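# Minimax Exponents for Tail Estimation of the Spectral Density of a Gaussian Random Field from Uniformly Scattered Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a zero-mean stationary Gaussian random field on $\mathbb R^d$ have spectral density $f(\lambda)=c|\lambda|^{-\theta}\{1+O(|\lambda|^{-\beta})\}$, where $0<\beta<d/2$ is known and $(c,\theta)$ ranges over a compact rectangle. From a grid of $n$ points filling the unit cube, neither parameter can be estimated uniformly faster than $n^{-\beta/d}$, apart from a logarithm. We show that $n$ independent uniform sites give a polynomially faster rate. Under standard regularity conditions on $f$, we find the exact minimax exponent for every dimension and every smoothness. For $d\ge3$ it is attained by estimators built on close pairs of sites. In the plane there is a transition at Matérn smoothness $5/3$, beyond which it is attained by nearly collinear triples. The lower bound rests on an integrability theorem for polynomial interpolation at random nodes.

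*Keywords:* fixed-domain asymptotics, fractal index, Gaussian random fields, microergodic parameter, minimax lower bound, random design

## 1. Introduction

The law of a zero-mean stationary Gaussian random field $Z$ on $\mathbb R^d$ with spectral density $f$ is determined by the covariance function

$$K(x)=\int_{\mathbb R^d}e^{i\lambda\cdot x}f(\lambda)\,d\lambda .$$

Wu, Lim and Xiao (2013) studied the semiparametric model

$$f(\lambda)\sim c|\lambda|^{-\theta}\quad\text{as }|\lambda|\to\infty . \tag{1}$$

For $n$ observations on a grid in a fixed cube, they estimated each of $c$ and $\theta$ by a local Whittle method when the other is known. Their rates have exponents below $1/(d+2)$ as powers of $n$, and they raised the problem of estimating both parameters together.

We ask how far such rates can be improved when all that is known about the relative error in (1) is its order $|\lambda|^{-\beta}$, with $0<\beta<d/2$. On a grid the exponent cannot exceed $\beta/d$. This limit comes from the grid. For independent uniform sites in the same cube, and under Assumption 1 below, we prove that the minimax risk for $c$ and for $\theta$ is $n^{-\eta+o(1)}$, whether or not the other parameter is known, where

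$$\eta=\frac{\beta}{d}\cdot\frac{d+\kappa}{2\beta+\kappa}>\frac\beta d . \tag{2}$$

To define $\kappa$, let $\alpha$ be the largest value of $\theta-d$ allowed by the parameter space. Then

$$\kappa=\begin{cases}\min_{k\ge1}\{k+2(\alpha-2k)_+\}, & d=1,\\ 2+2(\alpha-2)_+, & d=2,\ \alpha\le10/3,\\ 3+\alpha/2, & d=2,\ 10/3\le\alpha\le4,\\ 2\alpha-3, & d=2,\ \alpha\ge4,\\ d+2(\alpha-2)_+, & d\ge3.\end{cases} \tag{3}$$

The next two subsections interpret (3) and review earlier work. Section 2 gives the setting, and Section 3 gives the theorems. Section 4 lists some values of the exponent, and Section 5 describes what remains open. The proofs are in the appendices.

### 1.1. Tail behavior and clusters of sites

The following heuristic explains (3). Measure distance in units of the typical spacing $n^{-1/d}$. Frequencies of order $1/\delta$, with $\delta$ small, are seen only by clusters of sites of diameter about $\delta$. The information about these frequencies turns out to be roughly $n\delta^\kappa$. Balancing it against the remainder in (1) gives (2).

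A site has a neighbor within distance $\delta$ with probability of order $\delta^d$. If $\alpha>2$, the increment over this pair is dominated by the gradient, and only a fraction $\delta^{\alpha-2}$ of its variance comes from the frequencies of interest. Pairs therefore contribute $\delta^{d+2(\alpha-2)}$ per site.

A second difference over a nearly collinear triple removes the gradient. In the plane, with $\alpha>4$, such triples have probability $\delta^5$ and contribute $\delta^{5+2(\alpha-4)}$, which is more than pairs contribute. On the line, larger and larger clusters take over as $\alpha$ grows. The main difficulty is to show that this stops at triples in the plane and at pairs in three dimensions, however many sites a cluster contains and however they are arranged.

### 1.2. Related works

Wu and Lim (2016) reduced the bias of the grid estimator of $\theta$. Simas and Wallin (2026) proved local asymptotic normality for $(c,\theta)$ on grids in parametric families, and allowed misspecification that preserves equivalence of the Gaussian measures. The logarithmic cost of joint estimation in our results also occurs in theirs. Castruccio (2026) proved efficiency of maximum likelihood on regular and irregular designs when $f$ is modeled correctly through relative order $d/2$. We treat the complementary case, where the unmodeled remainder is too large for a root-$n$ rate.

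For irregular sites, Loh, Sun and Wen (2021) obtained upper bounds for Matérn parameters by higher-order quadratic variations. Estimating smoothness from squared increments at several scales is classical; see Kent and Wood (1997). It is also known that random sampling removes aliasing (Shapiro and Silverman 1960) and that closely spaced sites help covariance estimation (Bachoc 2014). We know of no earlier determination of the minimax exponent for (1) at random sites. Our remainder class is the spectral analogue of that of Hall and Welsh (1984).

The closest phenomenon occurs in estimating the noise variance in nonparametric regression. There, close pairs make a random design better than a grid (Robins et al. 2008; Shen et al. 2020; Aronow and Lopatto 2026). Dobriban et al. (2026) correct a close-pair difference by more distant sites so that it annihilates polynomials, and our contrasts use the same device.

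Appendix A uses the interpolation of Kergin (1980). Gass and Stecconi (2023) and Ancona and Letendre (2023) applied it to Gaussian fields at coalescing points, the latter with a Grassmannian compactification. Our monomial charts are borrowed from the theory of the Hilbert scheme of points (Haiman 1998), although no result from that theory is needed.

## 2. Preliminaries

Fix $\mathcal C=[c_L,c_U]$ with $0<c_L<c_U$, fix $\Theta=[\theta_L,\theta_U]$ with $d<\theta_L<\theta_U$, and fix $\beta\in(0,d/2)$. Put $\alpha=\theta_U-d$. Let $L$ be a constant that is sufficiently large in terms of $d,\beta,\mathcal C,\Theta$.

**Assumption 1.** *For some $c\in\mathcal C$ and $\theta\in\Theta$, the spectral density satisfies:*

(A) $|f(\lambda)-c|\lambda|^{-\theta}|\le L|\lambda|^{-\theta-\beta}$ *for* $|\lambda|\ge1$;

(B) *its partial derivatives of order $j=1,2$ exist and are bounded in absolute value by* $L(1+|\lambda|)^{-\theta-j}$;

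(C) $L^{-1}\le f(\lambda)(1+|\lambda|)^{\theta}\le L$ *for all* $\lambda$.

This is the assumption of Wu, Lim and Xiao (2013) with uniform constants and a rate in (A).

We observe $(s_i,Z(s_i))$, $i=1,\dots,n$, where the $s_i$ are independent, uniform on $[0,1]^d$ and independent of $Z$. Put $m=n^{1/d}$, $x_i=ms_i$ and $Y(x)=Z(x/m)$. We write $\mathcal P_j$ for the polynomials on $\mathbb R^d$ of degree at most $j$, and $\|P\|$ for the Euclidean norm of the coefficients of $P$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $f$, the sites or the scale parameters. Throughout, $n$ is large.

Define
$$R_n(c)=\inf_{\hat c}\sup_fE|\hat c-c|,\qquad R_n(\theta)=\inf_{\hat\theta}\sup_fE|\hat\theta-\theta|,$$
with suprema over all $f$ satisfying Assumption 1. Define $R_n(c\mid\theta)$ by restricting the first supremum to $\theta=\theta_U$. Define $R_n(\theta\mid c)$ by restricting the second to $c=c_0$, a fixed interior point of $\mathcal C$. The symbol $\mathcal R_n$ stands for any one of

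$$R_n(c\mid\theta),\qquad R_n(\theta),\qquad R_n(c)/\log n,\qquad R_n(\theta\mid c)\log n. \tag{4}$$

We next construct a statistic from clusters of $k+1$ sites at a small scale $\delta$. The order $k$ is chosen as follows:

- For $d=1$, $k$ is the smallest minimizer in (3).
- For $d=2$ and $\alpha>10/3$, $k=2$.
- In all other cases, $k=1$.

Put $B=\delta^{\alpha/2-2}$ if $d=k=2$ and $\alpha<4$, and $B=1$ otherwise. Thus $B\ge1$, and $\delta B\to0$ as $\delta\to0$.

Fix an integer $p\ge\theta_U+\beta$ and let $q=\dim\mathcal P_p$. Choose $q$ points, different from the origin, at which interpolation from $\mathcal P_p$ is uniquely solvable. Surround them by disjoint closed balls that avoid the origin and are so small that unique solvability holds for every choice $y_1,\dots,y_q$ of one point from each ball. The Lagrange polynomials $P_1,\dots,P_q$ of these choices are uniformly bounded.

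Let $t_0=0$ and $t_1=1$, and draw the following variables independently and uniformly:

- $u$ from $\{1\le|u|\le2\}$, and $t_j$ from $[2j-2,2j-1]$ for $2\le j\le k$;
- $b_j$ from $[-1,1]^{d-1}$ for $1\le j<k$, and $b_k$ from $[-B,B]^{d-1}$;
- $y_l$ from the $l$th ball.

Put $\Gamma(t)=(t,\,b_1t+\dots+b_kt^k)\in\mathbb R^d$ and $z_j=\Gamma(\delta ut_j)$. For a function $F$, define

$$\Delta F=\sum_{j=0}^k\frac{F(z_j)}{\prod_{i\ne j}(t_j-t_i)},\qquad \mu F=\Delta F-\sum_{l=1}^q(\Delta P_l)F(y_l).$$

Thus $\Delta$ is a divided difference along a curve, and $\mu$ annihilates $\mathcal P_p$.

The vector $\mathbf z=(z_1,\dots,z_k,y_1,\dots,y_q)$ determines all the variables drawn, and hence $\mu$. The Jacobian is block triangular. The first coordinates of the $z_j$ contribute $\delta^k|u|^{k-1}$, and each other coordinate contributes a Vandermonde determinant of order $\delta^{k(k+1)/2}$. So $\mathbf z$ has a density $\pi_\delta\asymp1/v$ on a bounded set of volume $\asymp v$, where

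$$v=\delta^{k+(d-1)k(k+1)/2}B^{d-1}. \tag{5}$$

Take a smooth function $\Lambda\ge0$ supported in $[1,4]$, not identically zero, and put $\omega(u)=|u|^{1-2k}\Lambda^{(kp)}(u^2)$. Symmetry and integration by parts give

$$\int\omega(u)u^{2k+j}du=0\quad(0\le j<2kp),\qquad \int\omega(u)u^{2k}e^{-tu^2}du>0\quad(t>0). \tag{6}$$

Let $w(\mathbf z)=\omega(u)\pi_\delta(\mathbf z)$, with $w=0$ off the support of $\pi_\delta$. Our statistic is

$$T_\delta=\frac{2^dn^{k+q}}{n(n-1)\cdots(n-k-q)}\sum 1\{s_{i_0}\in[\tfrac14,\tfrac34]^d\}\,w(\mathbf z)\,\{\mu Y(x_{i_0}+\cdot)\}^2 .$$

The sum runs over ordered tuples $(i_0,\dots,i_{k+q})$ of distinct indices, with $\mathbf z=(x_{i_j}-x_{i_0})_{j\ge1}$. Finally, define the nonrandom functions

$$\Phi_\delta(\lambda)=E\big[\omega(u)\,|\mu e^{i\lambda\cdot x/\delta}|^2\big],\qquad A_\delta(\theta)=\int\Phi_\delta(\lambda)|\lambda|^{-\theta}d\lambda,\qquad V_\delta(\theta)=(\delta/m)^{\theta-d}A_\delta(\theta),$$

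where $\mu$ acts on the variable $x$. Lemma 5 shows that $A_\delta$ is finite and positive for small $\delta$.

## 3. Main Results

The first theorem bounds the accuracy of all estimators.

**Theorem 1.** *In the setting of Section 2, $\mathcal R_n\gtrsim n^{-\eta'}$ for every $\eta'>\eta$. One may take $\eta'=\eta$ in each of the following cases:*

(i) $\alpha\le2$;

(ii) $d\ge5$;

(iii) $d=1$ *and* $\alpha\notin\{5/2,9/2,13/2,\dots\}$;

(iv) $d=2$, $\alpha\le4$ *and* $\alpha\ne10/3$.

**Remark 1.** The two spectral densities used in the proof are isotropic and infinitely differentiable. Imposing these properties does not improve the exponent.

The same construction gives the comparison with a grid.

**Proposition 1.** *If the sites are replaced by the grid $m^{-1}\{1,\dots,m\}^d$, then $\mathcal R_n\gtrsim n^{-\beta/d}$.*

**Remark 2.** Theorems 2 and 4 of Wu, Lim and Xiao (2013) give polynomial rates without a rate for the remainder in (1). By Proposition 1, those rates cannot hold uniformly under Assumption 1 when $\beta$ is small.

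To attain the exponent $\eta$, set

$$h=m^{-(d+\kappa)/(2\beta+\kappa)},\qquad\delta=mh. \tag{7}$$

Then $\delta\to0$ and $h^\beta=(n\delta^\kappa)^{-1/2}=n^{-\eta}$. When $\theta$ is known, let $\hat c(\theta)$ be the point of $\mathcal C$ nearest to $T_\delta/V_\delta(\theta)$. When $c$ is known, let $\hat\theta(c)$ minimize $|T_\delta-cV_\delta(\theta)|$ over $\Theta$. When both are unknown, use

$$\hat\theta=\arg\min_{\theta\in\Theta}\left|\frac{T_{2\delta}}{T_\delta}-\frac{V_{2\delta}(\theta)}{V_\delta(\theta)}\right|,\qquad \hat c=\hat c(\hat\theta),$$

with $\hat\theta=\theta_U$ if $T_\delta=0$.

**Theorem 2.** *Let $e_n=n^{-\eta}$ if $\alpha\ne2k$, and $e_n=n^{-\eta}\log n$ if $\alpha=2k$. For independent uniform sites, uniformly over $f$ satisfying Assumption 1,*

$$E|\hat c(\theta)-c|\lesssim e_n,\qquad E|\hat\theta-\theta|\lesssim e_n,\qquad E|\hat c-c|\lesssim e_n\log n,\qquad E|\hat\theta(c)-\theta|\lesssim\frac{e_n}{\log n}.$$

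**Corollary 1.** *For independent uniform sites and all $d\ge1$, $\alpha>0$ and $0<\beta<d/2$, we have $\mathcal R_n=n^{-\eta+o(1)}$. If one of (i)–(iv) holds and $\alpha\ne2k$, then $\mathcal R_n\asymp n^{-\eta}$.*

**Remark 3.** In the fractal case $\alpha<2$, the exact order is $n^{-2\beta/(2\beta+d)}$ in every dimension. For small $\beta$ the exponent is nearly twice the grid limit. For every $\alpha$, the exponent tends to $1/2$ as $\beta\uparrow d/2$.

## 4. Numerical Values of the Exponent

A Matérn field of smoothness $\nu$ has $\theta=2\nu+d$ and a relative remainder of order $|\lambda|^{-2}$. Adding an independent Matérn field of smoothness $\nu+\beta/2$, with $\beta<2$, makes the remainder of order $|\lambda|^{-\beta}$. Small values of $\beta$ therefore arise from simple superpositions. Table 1 evaluates (2) with $\alpha=2\nu$.

Table 1: The minimax exponent at uniform sites and the limit for a grid.

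| $d$ | $\beta$ | $\nu$ | Cluster size $k+1$ | $\kappa$ | $\eta$ | $\beta/d$ |
|---|---|---|---|---|---|---|
| 1 | 1/4 | 1/2 | 2 | 1 | 1/3 | 1/4 |
| 1 | 1/4 | 3/2 | 3 | 2 | 3/10 | 1/4 |
| 2 | 1/2 | 1/2 | 2 | 2 | 1/3 | 1/4 |
| 2 | 1/2 | 3/2 | 2 | 4 | 3/10 | 1/4 |
| 2 | 1/2 | 5/2 | 3 | 7 | 9/32 | 1/4 |
| 3 | 1 | 5/2 | 2 | 9 | 4/11 | 1/3 |
| 5 | 2 | 1/2 | 2 | 5 | 4/9 | 2/5 |

## 5. Discussion

The exponent is determined in all cases, but the exact order is not. A factor $n^{o(1)}$ separates our bounds in three situations:

- $d\in\{3,4\}$ and $\alpha>2$;
- $d=2$ and $\alpha>4$;
- $\alpha$ is a break point of (3).

Logarithmic factors may be necessary in some of these.

The estimators use $\beta$, $\theta_U$ and the uniformity of the design. They also rely on noise-free observations at very close sites. We have not studied adaptation, unknown design densities, measurement error or finite-sample performance.

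## References

[1] Ancona, M. and Letendre, T. (2023). Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.

[2] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[3] Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* **125** 1–35.

[4] Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

[5] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[6] Gass, L. and Stecconi, M. (2023). The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586.

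[7] Haiman, M. (1998). $t,q$-Catalan numbers and the Hilbert scheme. *Discrete Math.* **193** 201–224.

[8] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

[9] Kent, J. T. and Wood, A. T. A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. *J. R. Statist. Soc. B* **59** 679–699.

[10] Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* **29** 278–293.

[11] Loh, W.-L., Sun, S. and Wen, J. (2021). On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. *Ann. Statist.* **49** 3127–3152.

[12] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

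[13] Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8** 225–248.

[14] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

[15] Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

[16] Wu, W.-Y. and Lim, C. Y. (2016). Estimation of smoothness of a stationary Gaussian random field. *Statist. Sinica* **26** 1729–1745.

[17] Wu, W.-Y., Lim, C. Y. and Xiao, Y. (2013). Tail estimation of the spectral density for a stationary Gaussian random field. *J. Multivariate Anal.* **116** 74–91.

## Appendix A. Properties of interpolation at random nodes

In this appendix $k$ is an arbitrary nonnegative integer, and the notation is local.

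**Lemma 1.** *Let $X$ consist of $k+1$ points in the ball $\{|x|\le R\}$, and let $F$ be of class $C^k$ on that ball. Some $P\in\mathcal P_k$ agrees with $F$ on $X$ and satisfies $\|P\|\le C(d,k,R)\|F\|_{C^k}$.*

*Proof.* This is a weak form of Kergin's theorem. The case $k=0$ is trivial. For $x_0\in X$, write
$$F(x)=F(x_0)+\sum_l(x-x_0)_lF_l(x),\qquad F_l(x)=\int_0^1\partial_lF(x_0+t(x-x_0))\,dt.$$
By induction, interpolate each $F_l$ at the other $k$ points. □

For a set $X$ of $k+1$ points and a function $F$ on $X$, let $\|F\|_X$ be the least value of $\|P\|$ among $P\in\mathcal P_k$ that agree with $F$ on $X$. For $\gamma>0$, define

$$Q(X)=\sum_{\emptyset\ne A\subsetneq X}\operatorname{dist}(A,X\setminus A)^\gamma\,\|1_A\|_X^4 .$$

Consider polynomial bijections of $\mathbb R^d$ that, together with their inverses, have bounded degrees and coefficients. By Lemma 1, applying such a map to a set $X$ in a fixed ball changes $Q(X)$ by at most a bounded factor. We use this for translations, diagonal linear maps and shears.

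**Lemma 2.** *Let $d=2$ and $\gamma>3$, or let $d=3$ and $\gamma>1$. For every $k$, the function $Q(\{0,x_1,\dots,x_k\})$ is integrable over bounded subsets of $(\mathbb R^d)^k$.*

*Proof.* Write $X=\{0,x_1,\dots,x_k\}$ and $|X|=\max|x_i|$. Discard the null set on which two points coincide. We use induction on $k$, starting from $Q=0$ for $k=0$.

*Step 1: sets that are not small.* Let $\epsilon\le|X|\le1/\epsilon$. Two consecutive distances from the origin differ by at least $\epsilon/k$. This gap splits $X$ into nonempty sets $X'$ and $X''$. Gluing interpolants with a smooth radial cutoff and applying Lemma 1 gives
$$\|F\|_X\le C_\epsilon(\|F\|_{X'}+\|F\|_{X''}).$$
On either part, $1_A$ is constant or the distance between its two level sets is at least $\operatorname{dist}(A,X\setminus A)$. Hence $Q(X)\le C_\epsilon\{1+Q(X')+Q(X'')\}$. After translating $X''$, the induction hypothesis yields

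$$\int_{\epsilon\le|X|\le1/\epsilon}Q(X)\,dX<\infty\quad\text{for every }\epsilon>0. \tag{A.1}$$

*Step 2: an extremal point of nonintegrability.* Let $\mathcal G$ be the compact Grassmannian of $(k+1)$-dimensional subspaces of the dual of $\mathcal P_k$. Let $W(X)\in\mathcal G$ be the span of the evaluations at the points of $X$. Let $\mathcal B$ be the set of $W\in\mathcal G$ such that
$$\int_{|X|\le1}1\{W(X)\in O\}\,Q(X)\,dX=\infty$$
for every neighborhood $O$ of $W$. The set $\mathcal B$ is closed, and the integral is finite when $O$ is replaced by a compact set disjoint from $\mathcal B$. It therefore suffices to show that $\mathcal B$ is empty. Suppose it is not.

By (A.1), the radius $1$ in this definition can be replaced by any positive number. It follows that $\mathcal B$ is invariant under the action of invertible diagonal maps of $\mathbb R^d$. It also follows that each $W\in\mathcal B$ is a limit of spaces $W(X_i)$ with $|X_i|\to0$.

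For a set $M$ of $k+1$ monomials in $\mathcal P_k$, let the chart $\mathcal G_M$ consist of those $W$ that have a basis $(w_\nu)_{\nu\in M}$ dual to $M$. Its coordinates are $a_{\xi\nu}=w_\nu(\xi)$, for monomials $\xi\in\mathcal P_k$ outside $M$. For $W=W(X)$ they satisfy

$$\xi=\sum_{\nu\in M}a_{\xi\nu}(X)\,\nu\ \text{ on }X,\qquad a_{\xi\nu}(rX)=r^{\deg\xi-\deg\nu}a_{\xi\nu}(X). \tag{A.2}$$

Call $\sum_{\nu\in M}\deg\nu$ the degree of the chart. Among the charts that meet $\mathcal B$, take one of largest degree, and take $W\in\mathcal B$ in it.

Give the $d$ variables rationally independent weights close to $1$. This orders the monomials of $\mathcal P_k$ in a way that refines degree and respects multiplication. The leading monomial of a nonzero functional is the largest monomial on which it does not vanish. From now on, let $M$ be the set of leading monomials of the elements of $W$.

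Row reduction shows that $W\in\mathcal G_M$. For each $j$, the number of members of $M$ of degree at least $j$ equals the rank of $W$ restricted to the monomials of degree at least $j$. So no chart containing $W$ has larger degree than $\mathcal G_M$, and $\mathcal G_M$ is also extremal. We need three properties.

(a) *A point of $\mathcal G_M$ is outside $\mathcal B$ if $a_{\xi\nu}\ne0$ for some pair with $\deg\xi>\deg\nu$.* Indeed, exchanging $\nu$ for $\xi$ gives a chart of larger degree that contains this point.

(b) *The center $a=0$ of $\mathcal G_M$ is in $\mathcal B$.* Multiply each variable by $s$ raised to its weight. As $s\to\infty$, the images of $W$ converge to the center.

(c) *Every divisor of a member of $M$ is in $M$.* Write $w\in W$ as a limit of signed measures $w_i$ on sets $X_i$ with $|X_i|\to0$ and $W(X_i)\to W$. By Lemma 1 and scaling, a monomial of degree $k+1$ agrees on $X_i$ with an element of $\mathcal P_k$ of norm $O(|X_i|)$. So its integral against $w_i$ tends to zero. For a coordinate $t$, the measures $tw_i$ therefore converge to an element $w'\in W$. It satisfies $w'(\xi)=w(t\xi)$ if $\deg\xi<k$, and $w'(\xi)=0$ if $\deg\xi=k$. If $w$ has leading monomial $t\xi$, then $w'$ has leading monomial $\xi$.

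Let $D\ge1$ be the largest degree in $M$. Let $\ell$ be the number of degrees in $\{1,\dots,D\}$ in which $M$ has exactly one member. By (c), every degree up to $D$ occurs, so

$$k\ge2D-\ell\ge\ell. \tag{A.3}$$

Suppose that a degree $j$ with $1\le j<D$ has exactly one member. Each member of degree $j+1$ then has only one divisor of degree $j$. It is therefore a power of one variable, and it is unique. Consequently, if $\ell\ge2$, there is a coordinate $t$ such that the only members of $M$ in the top $\ell$ degrees are $t^{D-\ell+1},\dots,t^D$.

*Step 3: rescaling.* For a small $\epsilon>0$, let
$$\mathcal O=\{X:\ |X|\le\tfrac12,\ W(X)\in\mathcal G_M,\ \max|a_{\xi\nu}(X)|\le\epsilon\}.$$
We will show that $\int_{\mathcal O}Q<\infty$, which contradicts (b).

For $Y\in\mathcal O$, let $\Pi_YP$ be the element of $\operatorname{span}M$ that agrees with $P$ on $Y$. By Lemma 1 and (A.2), $\|\Pi_YP\|\lesssim\|P\|$ for polynomials of bounded degree, uniformly in $\epsilon\le1$. Since $\Pi_YP$ has degree at most $D$,

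$$Q(rY)\lesssim r^{\gamma-4D}Q(Y)\qquad(Y\in\mathcal O,\ 0<r\le1).$$

Every $X\in\mathcal O$ has the form $rY$, where $r\in\{1,\frac12,\frac14,\dots\}$ and $Y$ lies in
$$\mathcal O_r=\{Y\in\mathcal O:\ rY\in\mathcal O,\ 2Y\notin\mathcal O\}.$$
Hence

$$\int_{\mathcal O}Q\lesssim\sum_rr^{\gamma-4D+dk}\int_{\mathcal O_r}Q. \tag{A.4}$$

Write $a_+(Y)=\max\{|a_{\xi\nu}(Y)|:\deg\xi>\deg\nu\}$. By (A.2), each $Y\in\mathcal O_r$ has $|Y|>1/4$ or $a_+(Y)>2^{-k}\epsilon$. So $\mathcal O_r$ is contained in the set $\mathcal E$ of all $Y$ such that

- $|Y|\le1$, $W(Y)\in\mathcal G_M$ and $\max|a_{\xi\nu}(Y)|\le2\epsilon$; and
- $|Y|\ge1/8$ or $a_+(Y)\ge2^{-k-1}\epsilon$.

By (A.1), property (a) and compactness, $\int_{\mathcal E}Q<\infty$.

*Step 4: averaging over shears.* We claim that

$$\int_{\mathcal O_r}Q\lesssim r^{\ell(\ell-1)/2}\int_{\mathcal E}Q. \tag{A.5}$$

This is clear for $\ell\le1$. Let $\ell\ge2$ and choose a coordinate $y\ne t$. The monomial $\xi_0=yt^{D-\ell}$ is not in $M$. For $2\le j\le\ell$, let $a_j$ be the coordinate $a_{\xi_0\nu}$ with $\nu=t^{D-\ell+j}$. By (A.2),

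$$|a_j(Y)|\le\epsilon r^{j-1}\qquad(Y\in\mathcal O_r). \tag{A.6}$$

For $b=(b_2,\dots,b_\ell)$, let $S_b$ be the map that replaces $y$ by $y+\sum_jb_jt^j$. These shears fix the origin, preserve volume and satisfy $S_bS_{b'}=S_{b+b'}$.

Let $Y\in\mathcal O$ and let $b$ be small. For $\nu\in M$ we have $\Pi_Y(\nu\circ S_b)=\nu+O(|b|)$, so $W(S_bY)\in\mathcal G_M$. On $Y$,
$$\xi\circ S_b=\sum_{\nu\in M}a_{\xi\nu}(S_bY)\,\nu\circ S_b .$$
Applying $\Pi_Y$ gives $a_{\xi\nu}(S_bY)=a_{\xi\nu}(Y)+O(|b|)$. Since $\xi_0\circ S_b=\xi_0+\sum_jb_jt^{D-\ell+j}$, the case $\xi=\xi_0$ also gives

$$a_j(S_bY)=a_j(Y)+b_j+O\{(\epsilon+|b|)|b|\}. \tag{A.7}$$

The constants here do not depend on $\epsilon\le1$.

Fix $\epsilon$, and then $b_0>0$, small enough that two conditions hold. The error vector in (A.7) has length at most $|b|/2$ for $|b|\le2b_0$. Also, $S_{-b}\mathcal O_r\subset\mathcal E$ for all $r$ and all $|b|\le b_0$.

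For any $Y$, consider the set of $b$ with $|b|\le b_0$ and $S_bY\in\mathcal O_r$. By (A.7) and the group law, the map $b\mapsto(a_j(S_bY))_j$ has a $2$-Lipschitz inverse on this set. By (A.6), the set has volume $O(r^{\ell(\ell-1)/2})$. Since $Q(S_bY)\lesssim Q(Y)$,

$$\int_{\mathcal O_r}Q\asymp\int_{|b|\le b_0}\int1\{S_bY\in\mathcal O_r\}\,Q(S_bY)\,dY\,db\lesssim r^{\ell(\ell-1)/2}\int_{\mathcal E}Q .$$

This proves (A.5).

By (A.3), the total power of $r$ in (A.4) is at least
$$\gamma+(d-4)\ell+\ell(\ell-1)/2 .$$
Its minimum over integers $\ell\ge0$ is $\gamma-3$ for $d=2$ and $\gamma-1$ for $d=3$. The series converges, which is the required contradiction. □

## Appendix B. Proofs of the results in Section 3

Let $\|\cdot\|_H$ be the norm of the Sobolev space $H=H^{\theta_U/2}(\mathbb R^d)$. We use two standard facts.

- For $R\le1$, $\|F(\cdot/R)\|_H\le R^{-\alpha/2}\|F\|_H$.
- If the supports of the $F_j$ have bounded overlap, then $\|\sum F_j\|_H^2\lesssim\sum\|F_j\|_H^2$.

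The second follows by applying the Cauchy–Schwarz inequality pointwise in the Sobolev–Slobodeckij form of the norm.

Fix a smooth, radial, nonzero function $g\ge0$ supported in $\{|x|<1/2\}$. Put $\psi_1=g*g$ and $\psi(x)=\psi_1(2x)-\psi_1(x)$. Then $\psi$ vanishes at the origin and for $|x|\ge1$.

Let $0<\rho\le1/2$. Call a rescaled site *crowded* if another site lies within distance $\rho$ of it. Translate a crowded site to the origin. Label the other sites $x_1,x_2,\dots$ by increasing distance $r_1\le r_2\le\cdots$, and put $\bar r_i=\max\{\rho,\min(r_i,1)\}$.

Consider the bumps $\varphi=g((\cdot-z)/\rho')$ with $|z|\le\rho/2$ and $\rho'\in\{\rho,\rho/2\}$. For each, take the least $H$-norm of a function that is supported in the closed unit ball and agrees with $\varphi$ at every site. Let $U$ be the supremum of these norms. For a site that is not crowded, put $U=0$.

**Lemma 3.** *Fix an integer $j\ge0$. At a crowded site the following bounds hold.*

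(a) $U\lesssim\bar r_{j+1}^{\,j-\alpha/2}\prod_{i\le j}\bar r_i^{-1}$.

(b) *If $d=2$ and $\vartheta$ is the angle between $x_1$ and $x_2$, then $U\lesssim\rho^{-1}\bar r_3^{\,1-\alpha/2}/|\sin\vartheta|$.*

(c) *Let $0<\gamma\le4$ and $R=\min(r_{j+1},1)$, and let $X$ be the set of sites in $\{|x|<R\}$. Then $U^4\lesssim R^{-2\alpha}\{1+\rho^{-\gamma}Q(X/R)\}$.*

*Proof.* Define $R$ and $X$ as in (c), taking $j=2$ for (b). If $R\le2\rho$, all three bounds follow from $\|\varphi\|_H\lesssim\rho^{-\alpha/2}$.

Let $R>2\rho$. Take a smooth cutoff $\chi$ that equals $1$ on $\{|x|\le1/2\}$ and vanishes for $|x|\ge1$. If $P\in\mathcal P_j$ agrees with $\varphi$ on $X$, then $P\chi(\cdot/R)$ agrees with $\varphi$ at every site. Its $H$-norm is $O(R^{-\alpha/2}\|P(R\,\cdot)\|)$. It remains to choose $P$.

For (a), let $l\le j$ be the number of indices with $r_i\le2\rho$, and put
$$P_*(x)=\prod_{l<i\le j}(1-x\cdot x_i/r_i^2).$$
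Each factor is at least $1/2$ on the support of $\varphi$, so $(\varphi/P_*)(\rho\,\cdot)$ has bounded derivatives. By Lemma 1, it has an interpolant $P_0\in\mathcal P_l$ at $0,x_1/\rho,\dots,x_l/\rho$ with $\|P_0\|\lesssim1$. Then $P=P_0(\cdot/\rho)P_*$ satisfies $\|P(R\,\cdot)\|\lesssim R^j\prod_{i\le j}\bar r_i^{-1}$.

For (b), take the affine interpolant at $0,x_1,x_2$. Its slopes in the directions of $x_1$ and $x_2$ are $O(1/\rho)$. Its gradient is therefore $O(1/(\rho|\sin\vartheta|))$.

For (c), write $\varphi(R\,\cdot)$ on $X/R$ as its minimum plus a combination of the indicators of its upper level sets $A$. The coefficient of $1_A$ is a gap between consecutive values, so it is
$$O\big(\min\{1,\rho^{-1}\operatorname{dist}(A,(X/R)\setminus A)\}\big).$$
Now use $\min(1,t)^4\le t^\gamma$. □

Fix a smooth, radial, positive density $f_0$ that equals $c_0|\lambda|^{-\theta_U}$ for $|\lambda|\ge1$. Given the sites, let $\Sigma$ be the covariance matrix of $(m^{\alpha/2}Z(s_i))_i$ under $f_0$. Let $\Psi_\rho$ be the matrix with entries $\rho^\alpha\psi((x_i-x_j)/\rho)$, and write $\|\cdot\|_F$ for the Frobenius norm.

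**Lemma 4.** *For $0<\kappa'<\kappa$ and $0<\rho\le1/2$,*
$$E\|\Sigma^{-1/2}\Psi_\rho\Sigma^{-1/2}\|_F^2\lesssim n\rho^{\kappa'}.$$
*In cases (i)–(iv) of Theorem 1, one may take $\kappa'=\kappa$.*

*Proof.* The field $m^{\alpha/2}Y$ has spectral density $m^{\theta_U}f_0(m\lambda)\gtrsim(1+|\lambda|)^{-\theta_U}$. Fourier inversion and the Cauchy–Schwarz inequality give $|\sum a_iF(x_i)|\lesssim\|F\|_H(a^T\Sigma a)^{1/2}$ for all $a\in\mathbb R^n$. Equivalently,

$$\big|\Sigma^{-1/2}(F(x_i))_i\big|\lesssim\|F\|_H. \tag{B.1}$$

For $\rho'\in\{\rho,\rho/2\}$, the matrix $(\psi_1((x_i-x_j)/\rho'))_{ij}$ equals $\rho'^{-d}\int g_zg_z^T\,dz$, where $g_z=(g((x_i-z)/\rho'))_i$. Let $\Omega$ be the set of $z$ within distance $\rho/2$ of a crowded site. The part of the integral outside $\Omega$ is $\psi_1(0)$ times the coordinate projection onto the sites that are not crowded. It is the same for both values of $\rho'$, so it cancels in $\Psi_\rho$.

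Assign each $z\in\Omega$ to a nearest crowded site. Represent $g_z$ by the least-norm interpolant $F_z$ that appears in the definition of $U$ at that site. Partition space into unit cubes, and for each cube consider the subspace of $H$ of functions supported within distance $1$ of it. By (B.1) and bounded overlap, the map
$$\mathcal T:(F_{\rm cube})\mapsto\Sigma^{-1/2}\Big(\sum F_{\rm cube}(x_i)\Big)_i$$
has bounded norm on the orthogonal direct sum of these subspaces.

Place $F_z$ in the summand of the cube that contains its site. Then
$$\Sigma^{-1/2}\Big(\rho'^{-d}\int_\Omega g_zg_z^T\,dz\Big)\Sigma^{-1/2}=\mathcal T\Big(\rho'^{-d}\int_\Omega F_z\otimes F_z\,dz\Big)\mathcal T^* .$$
The middle operator on the right is block diagonal. The Hilbert–Schmidt norm of a block is at most a constant times the sum of $U^2$ over the sites in its cube. By the Cauchy–Schwarz inequality, the expectation in the lemma is $O(nI)$, where
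$$I=\rho^{2\alpha}E[NU^4].$$
Here $U$ refers to one given site, and $N$ counts the sites within distance $\sqrt d$ of it.

Suppose that $U^4\le G$, where $G$ depends only on those of the $j+1$ nearest neighbors that lie in the unit ball. Each site has density at most $1/n$. Given the positions of any fixed number of labeled sites, $N$ has bounded expectation. A union bound over the labels therefore gives

$$E[NU^4]\lesssim\sum_{l=1}^{j+1}\int_{r_1\le\rho,\ r_1\le\dots\le r_l<1}G(x_1,\dots,x_l)\,dx_1\cdots dx_l. \tag{B.2}$$

Put $J_a=\int_{|x|<1}\max(|x|,\rho)^{-a}dx$. For $a\ge0$, this has order $1$ if $a<d$, order $\log(1/\rho)$ if $a=d$, and order $\rho^{d-a}$ if $a>d$.

*Case 1: $\alpha\le2$.* Lemma 3(a) with $j=0$ gives $I\lesssim\rho^d=\rho^\kappa$.

*Case 2: $\alpha>2$, with $d=1$ or $d\ge4$.* Take $j=\lceil\alpha/2\rceil-1$, so that $0<2\alpha-4j\le4$. Lemma 3(a) and (B.2) give
$$I\lesssim\rho^{2\alpha+d-4}J_4^{\,j-1}J_{2\alpha-4j}.$$
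For $d\ge5$ this is $O(\rho^\kappa)$. For $d=4$ the same holds up to a power of $\log(1/\rho)$. For $d=1$ it is $O(\rho^{\min(2\alpha-3j,\,j+1)})=O(\rho^\kappa)$, with an extra logarithm only if $\alpha=2j+1/2$.

*Case 3: $d=2$ and $2<\alpha\le4$.* Combining Lemma 3(a) for $j=1$ with Lemma 3(b),
$$U\lesssim\rho^{-1}\min\{\bar r_2^{\,1-\alpha/2},\ \bar r_3^{\,1-\alpha/2}/|\sin\vartheta|\}.$$
For $a,b>0$ we have $\int_0^{2\pi}\min(a,b/|\sin\vartheta|)^4d\vartheta\lesssim a^3b$. So (B.2) gives
$$I\lesssim\rho^{2\alpha-2}J_{3\alpha/2-3}\,J_{\alpha/2-1}.$$
This is $O(\rho^{\min(2\alpha-2,\,3+\alpha/2)})=O(\rho^\kappa)$, with an extra logarithm only if $\alpha=10/3$.

*Case 4: $d=2$ and $\alpha>4$, or $d=3$ and $\alpha>2$.* Take $j$ with $dj\ge2\alpha$, and take $\gamma\le4$ as in Lemma 2. Insert Lemma 3(c) in (B.2). In the terms with $l\le j$ we have $R=1$. In the last term, rescaling $x_1,\dots,x_j$ by $R=r_{j+1}$ produces the bounded factor $R^{dj-2\alpha}$. Lemma 2 now gives $I\lesssim\rho^{2\alpha-\gamma}$. Choose $\gamma$ close to $3$ if $d=2$, and close to $1$ if $d=3$. □

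*Proof of Theorem 1 and Proposition 1.* Write $\psi(x)=\int e^{i\lambda\cdot x}\hat\psi(\lambda)\,d\lambda$. Since $\hat\psi$ is a radial Schwartz function,
$$\int_0^\infty\rho^\theta\hat\psi(\rho\lambda)\frac{d\rho}\rho=\zeta(\theta)|\lambda|^{-\theta}$$
for a smooth function $\zeta$. The value $\zeta(\theta)$ is $2^{\theta-d}-1$ times the corresponding constant for $\hat\psi_1\ge0$, so $\zeta>0$ on $\Theta$.

Let $h$ be a negative power of $n$, to be chosen below. Let $\varepsilon=\varepsilon_0h^\beta$ for a small constant $\varepsilon_0$, and put $\theta_0=\theta_U$. Define

$$(c_1,\theta_1)=\begin{cases}(c_0+\varepsilon,\ \theta_0)&\text{if $\theta$ is known},\\ (c_0,\ \theta_0-\varepsilon/\log(1/h))&\text{if $c$ is known},\\ (c_0h^\varepsilon,\ \theta_0-\varepsilon)&\text{if both are unknown}.\end{cases}$$

These values lie in $\mathcal C\times\Theta$. With the normalizations in (4), the two values of the parameter being estimated differ by an amount of order $\varepsilon$. Put

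$$\tau(\rho)=\frac{c_1\rho^{\theta_1-\theta_0}}{\zeta(\theta_1)}-\frac{c_0}{\zeta(\theta_0)},\qquad f_1(\lambda)=f_0(\lambda)+\int_0^h\tau(\rho)\rho^{\theta_0}\hat\psi(\rho\lambda)\frac{d\rho}\rho .$$

In all three cases, $0\le\theta_0-\theta_1\le\varepsilon$ and $c_1h^{\theta_1-\theta_0}=c_0+O(\varepsilon)$. Hence

$$|\tau(\rho)|\lesssim\varepsilon\,(1+|\log(h/\rho)|)\max(1,h/\rho)^\varepsilon. \tag{B.3}$$

We check Assumption 1 for $f_1$. Taken over $(0,\infty)$, the integral in its definition would equal $c_1|\lambda|^{-\theta_1}-c_0|\lambda|^{-\theta_0}$. Also $|\tau(\rho)|\lesssim\varepsilon(\rho/h)^\beta$ for $\rho\ge h$. So for $|\lambda|\ge1$,

$$\big|f_1(\lambda)-c_1|\lambda|^{-\theta_1}\big|=\Big|\int_h^\infty\tau(\rho)\rho^{\theta_0}\hat\psi(\rho\lambda)\frac{d\rho}\rho\Big|\lesssim\varepsilon_0|\lambda|^{-\theta_1-\beta}.$$

On the unit ball, $f_1-f_0\to0$ uniformly. This proves (A) and (C) for small $\varepsilon_0$. For $i=0,1$, the derivatives of order $j$ of $\int_0^h\rho^{\theta_i}\hat\psi(\rho\lambda)\,d\rho/\rho$ are $O((1+|\lambda|)^{-\theta_i-j})$. This proves (B).

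The two covariance functions differ by

$$K_1(x)-K_0(x)=\int_0^h\tau(\rho)\rho^\alpha\psi(x/\rho)\frac{d\rho}\rho, \tag{B.4}$$

which vanishes at $x=0$ and for $|x|\ge h$. With $h=1/m$, grid data therefore have the same law under $f_0$ and $f_1$. This proves Proposition 1.

For random sites, take $h$ and $\delta$ as in (7) with $\kappa'$ in place of $\kappa$. By (B.4), the covariance matrix of $(m^{\alpha/2}Z(s_i))_i$ under $f_1$ is $\Sigma+\mathsf D$, where
$$\mathsf D=\int_0^\delta\tau(\rho/m)\Psi_\rho\,\frac{d\rho}\rho .$$

Put $x=\|\Sigma^{-1/2}\mathsf D\Sigma^{-1/2}\|_F$. If $x\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma+\mathsf D)$ from $\mathcal N(0,\Sigma)$ is at most $x^2/2$. By Pinsker's inequality, their total variation distance is at most $2x$, and this bound is trivial if $x>1/2$.

Average over the sites and use Lemma 4 and (B.3). The total variation distance between the two laws of the data is at most

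$$2Ex\lesssim\int_0^\delta|\tau(\rho/m)|\,(n\rho^{\kappa'})^{1/2}\frac{d\rho}\rho\lesssim\varepsilon(n\delta^{\kappa'})^{1/2}=\varepsilon_0 .$$

For small $\varepsilon_0$ this is below $1/2$, and Le Cam's two-point inequality gives $\mathcal R_n\gtrsim h^\beta$. Take $\kappa'$ close to $\kappa$, or equal to $\kappa$ in cases (i)–(iv). □

For Theorem 2 we need the mean and the variance of $T_\delta$. In the next two lemmas, $\delta\to0$ and $h=\delta/m$.

**Lemma 5.** *The functions $A_\delta$ converge in $C^1(\Theta)$ to a positive function $A_0$. Moreover, $ET_\delta=cV_\delta(\theta)\{1+O(h^\beta)\}$.*

*Proof.* We first show that

$$|\Phi_\delta(\lambda)|\lesssim\min(1,|\lambda|^{p+1}). \tag{B.5}$$

The coefficients of $\mu$ are bounded, so only $|\lambda|\le1$ needs an argument. Fix all variables except $u$. For $P\in\mathcal P_p$, the function $P(\Gamma(\delta ut))$ is a polynomial in $ut$ of degree at most $kp$. The divided difference removes the powers below $k$. So $\Delta P$ is $u^k$ times a polynomial in $u$ of degree at most $kp-k$.

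Apply this to the $P_l$ and to the Taylor polynomial of degree $p$ of $e^{i\lambda\cdot x/\delta}$. The Taylor error at the $z_j$ is $O(|\lambda|^{p+1})$, because $|z_j|\lesssim\delta$. Hence, up to $O(|\lambda|^{p+1})$, the quantity $|\mu e^{i\lambda\cdot x/\delta}|^2$ is $u^{2k}$ times a polynomial in $u$ of degree below $2kp$. Now (6) gives (B.5).

As $\delta\to0$, we have $z_j/\delta=ut_j(1,b_1)+O(\delta B)$ and $\Delta P_l\to0$. By the Hermite–Genocchi formula, the divided difference of $t\mapsto e^{ixt}$ at $t_0,\dots,t_k$ is $(ix)^k\phi(x)/k!$. Here $\phi$ is the characteristic function of a bounded random variable $S$ whose law depends on the $t_j$. In particular, $|x|^k|\phi(x)|$ is bounded. So $\Phi_\delta(\lambda)$ converges to a positive multiple of $E\,G(\lambda\cdot(1,b_1))$, where

$$G(x)=x^{2k}\int\omega(u)u^{2k}|\phi(ux)|^2\,du .$$

By (B.5) and dominated convergence, $A_\delta$ converges in $C^1(\Theta)$.

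The function $G$ is even and bounded, and it is $O(|x|^{2k+2kp})$ at zero by (6). In polar coordinates, positivity of $A_0$ follows once we show that
$$\int_0^\infty G(x)x^{-a-1}dx>0\qquad\text{for }a=\theta-d .$$

If $a<2k$, this integral equals
$$\int\omega(u)u^{2k}|u|^{a-2k}du\cdot\int_0^\infty|\phi(x)|^2x^{2k-a-1}dx .$$
The second factor is finite and positive. The first is positive by (6), because $|u|^{a-2k}$ is a positive mixture of the functions $e^{-tu^2}$.

If $a\ge2k$, write $x^{2k-a-1}$ as a positive mixture of the functions $e^{-sx^2}$. With $S'$ an independent copy of $S$,
$$\int_0^\infty e^{-sx^2}|\phi(ux)|^2dx=\tfrac12\sqrt{\pi/s}\;Ee^{-u^2(S-S')^2/(4s)} .$$
By (6), the integral of this expression against $\omega(u)u^{2k}$ is positive. Thus $A_0>0$.

Finally, if $s_{i_0}\in[\frac14,\frac34]^d$, every configuration in the support of $\pi_\delta$ lies inside the rescaled cube. The normalization of $T_\delta$ therefore gives exactly
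$$ET_\delta=\int\Phi_\delta(h\lambda)f(\lambda)\,d\lambda .$$
By (A) and (C), $|f(\lambda)-c|\lambda|^{-\theta}|\lesssim|\lambda|^{-\theta-\beta}$ for all $\lambda\ne0$. With (B.5), this yields $ET_\delta=cV_\delta(\theta)+O(h^{\theta-d+\beta})$. □

**Lemma 6.** *We have $\operatorname{Var}T_\delta\lesssim h^{2(\theta-d)}/(n\delta^\kappa)$, with an additional factor $\log^2(1/\delta)$ if $\alpha=2k$.*

*Proof.* For $|t|\lesssim\delta$, the derivatives of $\Gamma$ of order below $k$ are bounded, and $|\Gamma^{(k)}|\lesssim B$. The chain rule gives $|\mu F|\lesssim\delta^kB\|F\|_{C^k}$, with the norm taken on a fixed ball. It follows that $|\mu e^{i\lambda\cdot x}|\lesssim\mathcal H(\lambda)$, where

$$\mathcal H(\lambda)=\begin{cases}\delta^kB|\lambda|^{p+1},&|\lambda|\le1,\\ \min\{1,\ \delta^k(B|\lambda|+|\lambda|^k)\},&|\lambda|>1.\end{cases}$$

For the first line, subtract the Taylor polynomial of degree $p$. For the second, note that $\Gamma^{(k)}$ occurs in only one term of the chain rule, and that this term is linear in $\lambda$.

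The spectral density $f_Y$ of $Y$ is at most $Lh^{\theta-d}(\delta|\lambda|)^{d-\theta}|\lambda|^{-d}$. On $\{|\lambda|\ge1/\delta\}$, both the integral and the supremum of $\mathcal H^2f_Y$ are $O(h^{\theta-d})$. Elsewhere, use $(\delta|\lambda|)^{d-\theta}\le(\delta|\lambda|)^{-\alpha}$. This bounds both by a constant times
$$h^{\theta-d}\delta^{2k-\alpha}\Big\{B^2+\int_1^{1/\delta}(B^2t^2+t^{2k})\,t^{-\alpha-1}dt\Big\}.$$
When $B>1$, we have $\alpha>2$ and $\delta^{2k-\alpha}B^2=1$. So in all cases

$$\int\mathcal H^2f_Y+\sup\mathcal H^2f_Y\lesssim\sigma^2,\qquad \sigma^2=h^{\theta-d}\delta^{-(\alpha-2k)_+}, \tag{B.6}$$

where $\sigma^2$ is multiplied by $\log(1/\delta)$ if $\alpha=2k$.

Up to a bounded factor, $T_\delta=n^{-1}\sum_Iw_IZ_I^2$. Here $Z_I$ is the contrast of the tuple $I$, and $w_I$ is its weight including the indicator. We have $|w_I|\lesssim1/v$ and $P(w_I\ne0)\lesssim vn^{-k-q}$. Given the sites, $Z_I$ is Gaussian with variance $O(\sigma^2)$ whenever $w_I\ne0$.

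Consider tuples $I,J$ that share an index. If $w_Iw_J\ne0$, all their sites lie within a bounded distance of each other. Each index of $J$ outside $I$ then contributes at most $n$ choices and a probability $O(1/n)$. The expected number of such pairs is $O(nv)$, so their product moments sum to $O(n\sigma^4/v)$. The products of their means sum to $O(n\sigma^4)$.

For disjoint tuples, the conditional means are independent. Hence
$$\operatorname{Cov}(w_IZ_I^2,w_JZ_J^2)=2E\big[w_Iw_J\operatorname{Cov}(Z_I,Z_J\mid\text{sites})^2\big].$$
Fix the two vectors $\mathbf z$ and integrate over the displacement between the two base sites. By Plancherel's theorem and (B.6), the squared conditional covariance has integral $O(\int\mathcal H^4f_Y^2)=O(\sigma^4)$. Each disjoint pair thus contributes $O(\sigma^4n^{-2(k+q)-1})$, and together they contribute $O(n\sigma^4)$.

Since $v\le1$, we obtain $\operatorname{Var}T_\delta\lesssim\sigma^4/(nv)$. By (3), (5) and the choice of $k$ and $B$, we have $v\,\delta^{2(\alpha-2k)_+}=\delta^\kappa$. □

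*Proof of Theorem 2.* Let
$$\mathsf e=\max_{\delta'\in\{\delta,2\delta\}}\Big|\frac{T_{\delta'}}{cV_{\delta'}(\theta)}-1\Big| .$$
Lemmas 5 and 6, together with (7), give $E\mathsf e^2\lesssim e_n^2$. All four losses are bounded, so the event $\mathsf e>1/4$ contributes $O(e_n^2)$ to each risk. This is negligible.

By Lemma 5, $V_{2\delta}/V_\delta$ converges in $C^1(\Theta)$ to $2^{\theta-d}$. Its derivative is therefore bounded away from zero. The same lemma gives $-(\log V_\delta)'\asymp\log n$ on $\Theta$. On the event $\mathsf e\le1/4$, the definitions of the estimators and the mean value theorem give

$$|\hat c(\theta)-c|\lesssim\mathsf e,\qquad|\hat\theta-\theta|\lesssim\mathsf e,\qquad|\hat\theta(c)-\theta|\lesssim\mathsf e/\log n,\qquad|\log\hat c-\log c|\lesssim\mathsf e\log n .$$

Since $\hat c$ and $c$ lie in $\mathcal C$, the last bound also holds for $|\hat c-c|$. Taking expectations completes the proof. Corollary 1 follows by combining Theorems 1 and 2. □
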